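# One Value Function or Many? Worst-Case Transfer Between Similar Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup (1999) proposed two algorithms for an agent whose task is drawn anew, and hidden, on every trial. SVF knows the task models, learns correct option values for each task, and weights them by its beliefs. AVF runs Q-learning on one table and ignores the tasks. We ask which ends up behaving better when the tasks are similar.

We consider tabular tasks that differ only in their transitions, with at most $m\ge3$ decisions per trial, at most $A$ options per state, and returns in an interval of length one. A parameter $\Delta\le1$ bounds, in a Rényi sense, how well one trial can distinguish two tasks. Relative to the Bayes-optimal policy, the worst-case loss of SVF is of order $\min\{1,m\Delta\}$. For $\varepsilon$-greedy AVF, on runs where its table converges, it is of order $\min\{\Delta,\Delta^2\sqrt{m\log(A/\varepsilon)}\}$. We prove matching upper and lower bounds for both.

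Without convergence, the AVF upper bound holds with an extra factor $m$. For slowly decreasing learning rates it also holds for average on-line regret, with an added term $\varepsilon m$. In the worst case, then, the algorithm with no prior knowledge has second-order loss, while the one with correct values has first-order loss.

## 1 Introduction

An agent that meets many related tasks can pool its experience in one value function or keep a value function for each task. Perkins and Precup (1999) compared these designs on a distribution of Markov decision problems (MDPs), using options (Sutton, Precup & Singh, 1999) as actions. Their Separate Value Functions algorithm (SVF) came with a convergence theorem. Their Average Value Function algorithm (AVF) came with no guarantee, but did better on most of their measures. They attributed this mainly to faster learning.

We ask what happens when learning is over and the tasks are similar, which is the case transfer is meant for. The following table gives the answer for the model of section 2. Each entry is tight up to absolute constants.

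| Method | Worst-case loss |
|---|---|
| SVF with exact values | $\min\{1,\ m\Delta\}$ |
| Best rule that reads the exact per-task values at visited states | $\Delta$ |
| AVF, on runs where its table converges | $\min\{\Delta,\ \Delta^2\sqrt{m\log(A/\varepsilon)}\}$ |
| Best policy that depends only on the current state | $\Delta^2$ |

Knowing the task is worth order $\Delta$, and the per-task values include this benefit although the agent never receives it. The error of AVF is instead a product of two small quantities: how much the tasks differ, and how much reaching a state reveals about the task. Reaching a rarely explored state can reveal an unusual amount, which is why the exploration rate affects the limit.

Task distributions are now studied as latent or multi-model MDPs (Kwon et al., 2021; Steimle, Kaufman & Denton, 2021). SVF acts by the $Q_{\mathrm{MDP}}$ rule of Littman, Cassandra and Kaelbling (1995), who observed that it can stall indefinitely. Our SVF example is a quantitative version of that observation. Tan and Xu (2026) bound the error of the rule by a posterior variance when the maximum of the action values is smooth. We make no smoothness assumption.

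With a fixed exploration policy, Q-learning under partial observability solves a posterior-averaged model (Singh, Jaakkola & Jordan, 1994). Its loss can then be bounded by that model's prediction error (Seyedsalehi et al., 2023; Kara & Yüksel, 2024; Leon & Kara, 2026). With $\varepsilon$-greedy exploration there may be no fixed point at all (Perkins & Pendrith, 2002). Dong, Van Roy and Zhou (2022) give guarantees for an optimistic variant in terms of the distortion of the agent's state. We analyze the unmodified $\varepsilon$-greedy algorithm and determine how large the error of its model can be.

For similar environments, Jin et al. (2022) bound the error of the prior-mean model to first order in their heterogeneity. That a mean model can be much closer than this to the Bayes optimum underlies the exploration bonus of Kolter and Ng (2009). The difficulty here is that AVF does not learn the mean model. It learns from data selected by its own behavior, and we control this selection with an exponential-moment argument in the spirit of Russo and Zou (2016). To our knowledge, the rate for AVF and its separation from all rules that read per-task values are new.

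Section 2 gives the model, and section 3 gives the algorithms and the upper bound for SVF. Section 4 proves the guarantees for AVF, including one for discounted tasks with cycles. Section 5 constructs the matching examples.

## 2 Problem Definition

There are finitely many tasks $i$, with prior probabilities $P_i>0$. Each trial draws a hidden task from $P$ and, independently, a start state. The agent makes decisions in a finite set of states, all reachable, and at most $A\ge2$ options are available in each.

Using the state-option pair $x=(s,o)$ in task $i$ produces an *outcome* $y$ from a finite set, with probability $p_i(y|x)$. The outcome is everything the agent observes while the option runs. It determines the reward $r(y)$ and the next state $s'(y)$, or the end of the trial, in the same way in every task.

Except in section 4.4, we assume that every trial ends within $m$ decisions, there is no discounting, and all possible returns lie in an interval of length one. Time limits can be represented by putting a clock in the state.

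### 2.1 Similar Tasks

The tasks are *$d$-close* if, for all $x,i,j$ and $\lambda>0$,

$$\sum_y p_i(y|x)^{1+\lambda}\,p_j(y|x)^{-\lambda}\le e^{\lambda(1+\lambda)d^2/2}.\tag{1}$$

We set $\Delta=d\sqrt m$ and assume throughout that the tasks are $d$-close with $0<\Delta\le1$.

Condition (1) is the Rényi condition of Bun and Steinke (2016). It holds if all ratios $p_i/p_j$ are at most $e^d$. It also holds if the outcome is a function of a unit-variance Gaussian whose mean varies by at most $d$ across tasks.

Letting $\lambda\to0$ gives $\mathrm{KL}(p_i\|p_j)\le d^2/2$, and $\lambda=1$ gives $\chi^2(p_i\|p_j)\le e^{d^2}-1\le2d^2$. Conditioning one step at a time shows that, under any policy, histories of $t$ decisions satisfy (1) with $td^2$ in place of $d^2$. All tasks have the same possible outcomes, so the bound $m$ implies that no trial visits a state twice.

### 2.2 Performance Measures

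A policy may depend on the whole history of the current trial. Let $J(\pi)$ be its expected return, averaged over tasks, and let $J^*=\max_\pi J(\pi)$. The *loss* of $\pi$ is $J^*-J(\pi)$.

For a learning algorithm, the *off-line loss* $L_N$ is the loss of its greedy policy after $N$ trials. Its *on-line regret* is the limit superior of $J^*$ minus the average return of the first $N$ trials.

We write $\|\cdot\|$ for total variation distance. Two laws on trials at distance $\xi$ have expected returns within $\xi$ of each other. We repeatedly use Pinsker's inequality, $\|\nu-\nu'\|^2\le\mathrm{KL}(\nu\|\nu')/2$.

## 3 Algorithms

AVF keeps one table $Q$, and we write $V(s)=\max_oQ(s,o)$, with $V=0$ at the end of a trial. With probability $\varepsilon\in(0,1]$ it picks an available option uniformly at random. Otherwise it acts greedily, breaking ties in a fixed order. The $j$th backup of a pair $x$ is

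$$Q(x)\leftarrow Q(x)+\alpha_j\big(r(y)+V(s'(y))-Q(x)\big),$$

where $\alpha_j\in(0,1]$, $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. We put

$$\eta=\varepsilon/A,\qquad\Lambda=m\log(1/\eta)\ge\log2,\qquad\Gamma=\min\{\Delta/2,\ 9\Delta^2\sqrt\Lambda\}.$$

SVF maintains the posterior $B$ over tasks and learns the optimal option values $Q_i^*$ of each task. We grant it these values exactly. It then chooses an option maximizing $\sum_iB_iQ_i^*(s,o)$.

**Theorem 1.** *An optimal policy for any one task has loss at most $\Delta$. SVF has loss at most $\min\{1,m\Delta\}$.*

**Proof:** From any state, the laws of a policy's trajectory in two tasks have KL divergence at most $\Delta^2/2$. Its values in the two tasks therefore differ by at most $\Delta/2$. So an optimal policy $\pi_1$ for task 1 is within $\Delta$ of optimal in every task, from every state. This proves the first claim and gives $V_i^*(s)-Q_i^*(s,\pi_1(s))\le\Delta$.

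By telescoping, the gap between SVF and an agent that is told the task is the expected sum, over decisions, of $\sum_iB_i\big(V_i^*(s)-Q_i^*(s,o)\big)$. SVF minimizes this expression over $o$, so each term is at most $\Delta$. q.e.d.

## 4 Guarantees for a Single Value Function

For a distribution $w$ over tasks, let $p_w=\sum_iw_ip_i$. Let $B_t$ be the belief after $t$ decisions, held fixed once the trial ends. Given the history, the next outcome has law $p_{B_t}$. Put $X_t=\|B_t-P\|$.

### 4.1 How Far the Beliefs Move

**Lemma 1.** *At every pair, $\mathrm{KL}(p_w\|p_{w'})\le\min\{d^2/2,\ 8d^2\|w-w'\|^2\}$.*

**Proof:** The first bound is joint convexity of KL. For the second, write
$$p_w-p_{w'}=\sum_i(w_i-w'_i)(p_i-p_{w'}).$$
Convexity of $\chi^2$ in its second argument gives $\chi^2(p_i\|p_{w'})\le2d^2$. The triangle inequality in $L^2(1/p_{w'})$ then gives $\chi^2(p_w\|p_{w'})\le(2\|w-w'\|)^2\,2d^2$. Finally, $\mathrm{KL}\le\chi^2$. q.e.d.

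**Lemma 2.** *Under any policy, for all $t$ and $\lambda>0$,*
$$E\,X_t^2\le td^2/4,\qquad E\,e^{\lambda X_t}\le2e^{\lambda(1+\lambda)td^2/2}.$$

**Proof:** Let $\nu_i$ be the law of the history in task $i$, and let $\nu=\sum_iP_i\nu_i$. Then
$$E\,\mathrm{KL}(B_t\|P)=\sum_iP_i\,\mathrm{KL}(\nu_i\|\nu)\le td^2/2,$$
and Pinsker's inequality gives the first claim.

For the second, note that $X_t=\sum_iP_i(1-\nu_i/\nu)_+$. Jensen's inequality and $1-u\le\log(1/u)$ give
$$e^{\lambda X_t}\le\sum_iP_i\big(1+(\nu/\nu_i)^\lambda\big).$$
By convexity and (1) for histories,
$$E(\nu/\nu_i)^\lambda\le\sum_jP_j\sum_h\nu_j(h)^{1+\lambda}\nu_i(h)^{-\lambda}\le e^{\lambda(1+\lambda)td^2/2}.$$
q.e.d.

These lemmas give the upper bound in the last row of the table. Compare a real trial with a trial in the *mean model*, whose outcomes follow $p_P$. Under any policy, the chain rule bounds their KL divergence by $m\cdot8d^2\cdot\Delta^2/4=2\Delta^4$. Their expected returns differ by at most $\Delta^2$, so **the optimal state-based policy of the mean model has loss at most $2\Delta^2$.**

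### 4.2 The Models That AVF Can Learn

Call a policy *soft* if it always gives each available option probability at least $\eta$. Given all earlier trials, AVF follows a soft policy in the next one.

Let $W(x)$ be the closed convex hull, over soft policies, of the posteriors on the task given that $x$ is used. A *selection* $w$ chooses a point $w(x)\in W(x)$ for every $x$. It defines a fully observed problem $M_w$ with outcome laws $p_{w(x)}(\cdot|x)$.

**Lemma 3.** *Fix a policy $\pi$, a selection $w$ and $t_0\ge0$. Generate the first $t_0$ outcomes of a trial from the real task distribution and the rest from $M_w$. The expected return is within $\Gamma$ of $J(\pi)$.*

**Proof:** The main idea is that a soft policy can reweight histories by a factor of at most $\eta^{-m}$. Since beliefs have Gaussian tails, this costs only the square root of its logarithm.

For a history $h$, let $p(h)$ be its probability under the task distribution with all policy factors omitted. Let $B(h)$ be its belief and $X(h)=\|B(h)-P\|$. Let $\mathcal H_s$ be the set of histories ending in $s$.

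Under a soft policy, the posterior given $(s,o)$ is an average of the $B(h)$, $h\in\mathcal H_s$. The weights are proportional to $p(h)$ times a policy factor in $[\eta^m,1]$. By convexity, every $w'\in W(s,o)$ satisfies

$$e^{\lambda\|w'-P\|}\le\eta^{-m}\,\frac{\sum_{h\in\mathcal H_s}p(h)e^{\lambda X(h)}}{\sum_{h\in\mathcal H_s}p(h)}.\tag{2}$$

Run $\pi$ in the real task distribution. Let $Y_t=\|w(x_t)-P\|$ if the trial is still running after $t$ decisions, and $Y_t=0$ otherwise. The probability that $s_t=s$ is at most the denominator in (2). Hence
$$E\big[e^{\lambda Y_t};\text{ still running}\big]\le\eta^{-m}\sum_s\sum_{h\in\mathcal H_s}p(h)e^{\lambda X(h)}.$$

For a history of $u$ decisions, $p(h)$ is at most $A^u$ times its probability under the uniformly random policy. Also $\sum_{u<m}A^u\le\eta^{-m}$. By Lemma 2, the right side is therefore at most $2\eta^{-2m}e^{\lambda(1+\lambda)\Delta^2/2}$. Markov's inequality with $\lambda=\xi/\Delta^2$ gives
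$$\Pr\{Y_t>\Delta^2/2+\xi\}\le2\eta^{-2m}e^{-\xi^2/(2\Delta^2)}.$$

Integrating this tail, truncated at one,
$$E(Y_t-\Delta^2/2)_+^2\le2\Delta^2(1+\log2+2\Lambda)\le9\Delta^2\Lambda.$$
So the root mean square of $X_t+Y_t$ is at most $\Delta/2+\Delta^2/2+3\Delta\sqrt\Lambda\le4.5\Delta\sqrt\Lambda$.

By the chain rule and Lemma 1, the KL divergence from the real trial to the modified one is at most
$$\sum_{t<m}E\min\{d^2/2,\ 8d^2(X_t+Y_t)^2\}\le\min\{\Delta^2/2,\ 162\,\Delta^4\Lambda\}=2\Gamma^2.$$
Pinsker's inequality finishes the proof. q.e.d.

We next confine the table between two robust value functions (Iyengar, 2005). Define
$$(T^-Q)(x)=\min_{w'\in W(x)}\sum_yp_{w'}(y|x)\big(r(y)+\max_oQ(s'(y),o)\big),$$
and define $T^+$ with a maximum over $w'$. By backward induction they have unique fixed points $Q^-$ and $Q^+$. These are the optimal option values of $M_{w^-}$ and $M_{w^+}$ for some selections $w^\pm$.

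**Lemma 4.** *Let $Q_N$ be the table after $N$ trials, and let $\underline Q$ and $\overline Q$ be its entrywise lower and upper limits. Almost surely $\underline Q\ge T^-\underline Q$ and $\overline Q\le T^+\overline Q$. Consequently $Q^-\le\underline Q\le\overline Q\le Q^+$.*

**Proof:** The table is bounded, by backward induction. Each pair $x$ is used in each trial with probability bounded away from zero, so it is used infinitely often.

Let $e_j$ be the indicator vector of the outcome of its $j$th use, and let $\hat p_j=(1-\alpha_j)\hat p_{j-1}+\alpha_je_j$. Condition on the earlier trials and on the event that this use occurs in the coming trial. Then $e_j$ has mean $p_{w'}(\cdot|x)$ for some $w'\in W(x)$.

Under our conditions on $\alpha_j$, such a running average of bounded martingale differences tends to zero almost surely (Jaakkola, Jordan & Singh, 1994). The weight on $\hat p_0$ also vanishes. So the distance from $\hat p_j$ to the compact convex set $\{p_{w'}(\cdot|x):w'\in W(x)\}$ tends to zero.

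The entry $Q(x)$ averages its targets with the same weights. For any $\xi>0$, the target for outcome $y$ is eventually at least $r(y)+\max_o\underline Q(s'(y),o)-\xi$. This gives $\underline Q\ge T^-\underline Q$. The bound for $\overline Q$ follows in the same way, and monotonicity of $T^\pm$ gives the last claim. q.e.d.

### 4.3 Performance of AVF

**Theorem 2.** *For any initial table, the following hold almost surely.*

*(a) If $Q_N$ converges, then $\limsup L_N\le2\Gamma$.*

*(b) Whether or not it converges, $\limsup L_N\le2m\Gamma$.*

*(c) If $\alpha_j$ is nonincreasing and $j\alpha_j\to\infty$, the on-line regret is at most $\Gamma+\varepsilon m$.*

**Proof:** (a) By Lemma 4, the limit satisfies $T^-Q\le Q\le T^+Q$. Each $W(x)$ is convex, so $Q$ solves the optimality equations of $M_w$ for some selection $w$. Eventually every greedy policy is greedy for the limit, and hence optimal in $M_w$. Apply Lemma 3 with $t_0=0$ to that policy and to a Bayes-optimal one.

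(b) By Lemma 4, an option with $Q^+(s,o)<V^-(s)$ is eventually never greedy. So for large $N$ the greedy policy $\pi$ satisfies $Q^+(s,\pi(s))\ge V^-(s)$ for all $s$.

Let $a_t$ be the largest value of $J$ among policies that follow $\pi$ for the first $t$ decisions. Let $R_{<t}$ be the reward from those decisions. Lemma 3 with $t_0=t$, applied first to $w^-$ and then to $w^+$, gives
$$a_t-\Gamma\le E_\pi\big[R_{<t}+V^-(s_t)\big]\le E_\pi\big[R_{<t}+Q^+(s_t,\pi(s_t))\big]\le a_{t+1}+\Gamma.$$
Sum over $t$, using $a_0=J^*$ and $a_m=J(\pi)$.

(c) Let $\psi_t=r_t+V(s_{t+1})-Q(x_t)$ be the errors used in the backups of one trial. No state recurs, so all these quantities refer to the table at the start of the trial. The return $R$ therefore satisfies

$$R=V(s_0)-\sum_t\big(V(s_t)-Q(x_t)\big)+\sum_t\psi_t.\tag{3}$$

We average each term over the first $N$ trials.

By Lemma 4 and the law of large numbers, the average of $V(s_0)$ has lower limit at least $E\,V^-(s_0)$. By Lemma 3 this is at least $J^*-\Gamma$.

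A term $V(s_t)-Q(x_t)$ vanishes unless the choice was exploratory. It is at most $1+o(1)$, because all entries of $Q^\pm$ at a state are expected returns from that state. The long-run average number of exploratory choices per trial is at most $\varepsilon m$.

Finally, let $q_j$ be the value of one entry after $j$ backups. Its errors sum to $\sum_j(q_j-q_{j-1})/\alpha_j$, over at most $N$ terms. Summation by parts bounds this in absolute value by $2\sup_j|q_j|/\alpha_N=o(N)$. So the last term of (3) averages to zero. q.e.d.

None of these bounds depends on the number of tasks or states.

### 4.4 Tasks with Cycles

A second-order guarantee does not require a clock in the state. In this subsection states may recur, rewards lie in $[0,1-\gamma]$, and $J$ is the expected return over an unlimited horizon, discounted by $\gamma<1$ per decision. The backup target becomes $r+\gamma V(s')$.

As in the experiments of Perkins and Precup, training uses random starts and a time-out. Every state has start probability at least $\rho>0$. A training trial is stopped after $m\ge1/(1-\gamma)$ decisions, and its last backup bootstraps as usual. We still assume $\Delta=d\sqrt m\le1$.

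**Theorem 3.** *In this setting, suppose also that $\alpha_{j+1}/\alpha_j\to1$. Let $\Lambda'=\log(2m/(\rho\eta))$ and $\Gamma'=5\Delta^2\sqrt{\Lambda'}$. Almost surely $\limsup L_N\le4\Gamma'/(1-\gamma)$, and $\limsup L_N\le2\Gamma'$ if the table converges.*

**Proof:** For a soft policy and a pair $x$, let
$$w'=\frac{E\sum_{t<m}\mathbf 1\{x_t=x\}B_t}{E\sum_{t<m}\mathbf 1\{x_t=x\}}.$$
The denominator is at least $\rho\eta$. Jensen's inequality and Lemma 2 give $e^{\lambda\|w'-P\|}\le e^{\Lambda'+\lambda(1+\lambda)\Delta^2/2}$. Taking $\lambda=\sqrt{2\Lambda'}/\Delta$,
$$\|w'-P\|\le\zeta:=\Delta^2/2+\Delta\sqrt{2\Lambda'}.$$
Redefine $W(x)$ as the set of distributions within $\zeta$ of $P$, and insert $\gamma$ in $T^\pm$.

Lemma 4 still holds. The table is bounded because of discounting. Consider a trial that uses $x$ a number $u\in[1,m]$ of times. Let $\alpha$ be the first learning rate it applies to $x$, and let $e$ be the sum of the outcome indicators. The trial changes $\hat p$ by $\alpha(e-u\hat p)+o(\alpha)$.

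Given the past and that $x$ is used, $e-u\hat p$ has mean $\bar u(p_{w'}-\hat p)$, where $\bar u\in[1,m]$ is the conditional mean of $u$. So across such trials, $\hat p$ is a running average of $p_{w'}$ plus bounded martingale noise plus $o(1)$. Its rates $\alpha\bar u$ have infinite sum and finite sum of squares. The rest of the proof is unchanged, since $T^\pm$ are monotone contractions.

Let $\tau\ge1$ be an independent geometric time with mean $1/(1-\gamma)\le m$. The expected discounted return equals the expectation of the $\tau$th reward divided by $1-\gamma$, a variable in $[0,1]$. By Lemmas 1 and 2, under any policy the laws of the first $\tau$ decisions in the real problem and in $M_w$ are within $2d\sqrt\tau(d\sqrt\tau/2+\zeta)$. Averaging over $\tau$, the values differ by at most $\Delta^2+2\Delta\zeta\le\Gamma'$. The claim for convergent runs follows as in Theorem 2(a).

The same comparison between two selections, started from any pair, gives $Q^+-Q^-\le4\Delta\zeta\le2\Gamma'$. As in Theorem 2(b), the greedy policy eventually satisfies $Q^+(s,\pi(s))\ge V^-(s)$. Hence $Q^-(s,\pi(s))\ge V^-(s)-2\Gamma'$, and $\pi$ is within $2\Gamma'/(1-\gamma)$ of optimal in $M_{w^-}$. Passing to the real problem adds at most $2\Gamma'$. q.e.d.

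## 5 Worst-Case Task Distributions

We return to bounded trials. Fix $m\ge3$, $A\ge2$ and $\Delta\in(0,1]$. Put $d=\Delta/\sqrt m$ and $\ell=\lfloor(m-1)/2\rfloor\ge m/4$.

Every example has two equally likely tasks, $\theta=\pm1$, and at most $2\ell+1$ decisions. Every outcome is either independent of the task or a function of a fresh "friction" $G\sim N(\theta d/2,1)$, so (1) holds. Unspecified rewards are zero, and $\Phi$ is the standard normal distribution function.

### 5.1 Tests and Bets

A *test* is a sequence of $\ell$ steps with only one option available. Each step reveals the sign of a fresh $G$, and the state records the step number and the sum of the signs so far. The *score* is $f=\sin(S/\sqrt\ell)$, where $S$ is the final sum. We use two facts.

First, the score has mean $\theta b$ in task $\theta$, where

$$\Delta/20\le b\le1.\tag{4}$$

Indeed, each sign has mean $\theta a$, with $a=2\Phi(d/2)-1\in[d/3,2d/5]$. With $\omega=\ell^{-1/2}$,
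$$b=\mathrm{Im}\,(\cos\omega+\mathrm i\,a\sin\omega)^\ell.$$
The modulus of this complex number is at least $(1-1/(2\ell))^\ell\ge1/2$. Its argument $\ell\arctan(a\tan\omega)$ lies between $d\sqrt\ell/4$ and $1$. Since $\sin u\ge0.8u$ on $[0,1]$, we get $b\ge d\sqrt\ell/10\ge\Delta/20$.

Second, suppose each test state is backed up using the posterior at that state under one fixed policy. Then the value of the entry state is the true expected test reward, given that the test is entered. To see this, multiply each state's equation by the probability of visiting it and add. All values except that of the entry state cancel.

A *bet on $\sigma\in\{\pm1\}$* is an option leading to a test that pays $\sigma f/4$ and ends the trial. Its value in task $\theta$ is $\sigma\theta b/4$.

### 5.2 Separate Value Functions

By a *reading rule* we mean any possibly randomized rule whose choice depends only on the history, the belief, and the values $Q_i^*(s,\cdot)$ at states visited so far. Examples are SVF, following the most likely task, following a sampled task, voting among tasks, and following one fixed task.

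**Theorem 4.**

*(a) There is a task distribution on which SVF has loss at least $\min\{1,m\Delta\}/1280$, while AVF almost surely reaches zero off-line loss.*

*(b) Every reading rule has loss at least $\Delta/160$ on some task distribution.*

*(c) There is a task distribution on which every policy that depends only on the current state has loss at least $\Delta^2/1600$.*

**Proof:** (a) Use a chain of states $1,\dots,\ell+1$, starting in state 1. In state $j\le\ell$ the agent may bet on $(-1)^j$, or pay $c=\min\{b/16,1/(4\ell)\}$ to move to $j+1$. In the last state both bets are available. Returns lie in $[-1/2,1/4]$.

Nothing about $\theta$ is observed before a bet. So every bet has expected value zero, and betting at once is optimal. An agent that knew $\theta$ could reach the right bet in at most two moves, so moving on has value at least $b/4-2c>0$ in both tasks. SVF therefore moves $\ell$ times and loses $\ell c$. By (4), this is at least the stated bound.

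For AVF, the posterior at each pair does not depend on the policy, so $Q^-=Q^+$. By Lemma 4 and the second fact above, the table converges to $0$ for every bet and $-c$ for every move. AVF eventually bets at once.

(b) Give the start state two options. One pays $b/4$ and ends the trial. The other leads to a state where both bets are available. Both options have value $b/4$ in both tasks, but the second earns zero when $\theta$ is hidden. A reading rule has the same inputs when the labels of the options are exchanged. Under one labeling it takes the second option with probability at least $1/2$, and loses at least $b/8$.

(c) Run a test that pays nothing and always ends in the same state, where both bets are available. A state-based policy earns zero. A policy that remembers the score $f$ and bets on $+1$ with probability $(1+f)/2$ earns $b^2/4$. q.e.d.

### 5.3 A Single Value Function

AVF can underrate a state because the few trials that reach it are unrepresentative. It then avoids the state, and so never collects the data that would correct the estimate. This is a self-confirming error of the kind studied by Esponda and Pouzo (2021). We show that it can be as large as Theorem 2 allows, and that the actual algorithm makes it.

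**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For any $\varepsilon$, any learning rates as in section 3, and any $\xi>0$, there is a task distribution on which the following holds with probability at least $1-\xi$. Started from the zero table, AVF converges, and both $\liminf L_N$ and its on-line regret are at least $c_0\Gamma$.*

**Proof:** The main idea is to let a test be reached by two routes. One is a profitable route that AVF takes only by exploring. The other is an equally rare route that favors the task in which the test pays badly.

*The tasks.* A trial starts in a *sieve* or in a *lock*, with probability $1/2$ each. Both lead to the same test, whose entry state is $z$.

The sieve has $\ell$ steps with one option each. Choose $\kappa\ge0$ with $\Phi(-\kappa)=\eta$. A step is passed if $G<-\kappa-d/2$, and otherwise the trial ends. The whole sieve is passed with probability $\eta^\ell$ when $\theta=-1$ and $\eta^\ell e^{-\beta}$ when $\theta=+1$, where
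$$\beta=\ell\int_\kappa^{\kappa+d}q(u)\,du,\qquad q(u)=\Phi'(u)/\Phi(-u).$$

The normal hazard rate $q$ is increasing, with $q(u)\ge u$ and $q(0)^2=2/\pi$. Therefore
$$\log(1/\eta)=\log2+\int_0^\kappa q(u)\,du\le\log2+q(\kappa)^2\le\tfrac94\,q(\kappa)^2.$$
It follows that $\beta\ge\ell d\,q(\kappa)\ge\Delta\sqrt\Lambda/6$. Set $g=b(1-e^{-\beta})/64$. By (4), $g$ is at least an absolute constant times $\Gamma$. The test pays $2g+f/4$ and ends the trial.

The lock has $\ell$ states with $A$ options each. The first $A-1$ options in the tie-breaking order end the trial. The last one advances, at cost $c=g/\ell$. Advancing from the last lock state leads to one of $K$ *buffer* states, chosen uniformly. Each buffer state has a single option, which leads to $z$.

All returns lie in $[-1/2,1/2]$. From the start of the lock, always advancing earns $g$ in expectation, and leaving earns zero.

*A reference run.* Modify AVF so that its non-exploratory choice in the lock is always to leave, keeping the backups unchanged. Trials are then independent and identically distributed, and the lock is passed with probability $\eta^\ell$ in both tasks. Hence
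$$E[\theta\mid z\text{ is visited}]=-\frac{1-e^{-\beta}}{3+e^{-\beta}}\le-\frac{1-e^{-\beta}}4.$$

The proof of Lemma 4 applies with each $W(x)$ a single point, so the table converges. By the second fact of section 5.1,
$$\lim V(z)=2g+\tfrac b4\,E[\theta\mid z\text{ is visited}]\le-2g<0.$$

*The real run equals the reference run.* Entries for leaving the lock stay at zero. Suppose that, in the reference run, the entry for the last advance is never positive. By backward induction no entry for advancing is ever positive. Leaving is then always greedy, and the two runs coincide. We show that this event has probability tending to one as $K\to\infty$.

Number the passages through the lock. Let $T$ be the last passage during which $V(z)>0$, or zero if there is none. It is almost surely finite. It does not depend on which buffer states are drawn, and its law does not depend on $K$. Only buffer states drawn in the first $T$ passages can ever have positive values, and those values are at most one.

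Condition on everything except the buffer draws. Given the earlier draws, passage $j$ meets a buffer state drawn in the first $\min\{T,j-1\}$ passages with probability at most $T/K$. So we can construct independent uniform variables $U_j$ such that the $j$th target for the last advance is at most $-c+\mathbf 1\{U_j\le T/K\}$.

Let $Z_j(p)$ be the running average of $-c+\mathbf 1\{U_j\le p\}$, with rates $\alpha_j$ and initial value zero. It is nondecreasing in $p$. Almost surely $Z_j(c/2)\to-c/2$, so $Z_j(c/2)\le0$ for all $j$ beyond some finite $j_0$. If $p<\min\{c/2,U_1,\dots,U_{j_0}\}$, then $Z_j(p)\le0$ for every $j$. Thus $\Pr\{\sup_jZ_j(p)>0\}\to0$ as $p\to0$. Averaging over $T$ proves the claim.

*The loss.* When the runs coincide, the greedy policy leaves the lock at once and loses at least $g/2$. On-line, a trial that starts in the lock earns at most $g\eta^\ell\le g/2$ in expectation. The on-line regret is therefore at least $g/4$. q.e.d.

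The exploration term in Theorem 2(c) is also needed. Take a single task that pays one only if $m$ successive choices are all correct. Any $\varepsilon$-greedy agent has regret at least $1-(1-\varepsilon/2)^m$. So for the learning rates of Theorem 2(c), the worst-case on-line regret of AVF is of order $\min\{1,\Gamma+\varepsilon m\}$, with no assumption of convergence.

## 6 Conclusion

For similar tabular tasks with bounded trials, correct per-task values are a poor guide to behavior in the worst case. Every rule that reads them can lose order $\Delta$, and weighting them by beliefs can lose $m$ times as much. For fixed $m$, $A$ and $\varepsilon$, a single table learned with no knowledge of the tasks loses only order $\Delta^2$. The comparison is between worst cases, since SVF is optimal on the example of Theorem 5.

The rates also show what longer options do. Suppose a trial has $H$ primitive steps, each $\delta$-close in the sense of (1), and options last $k$ steps. Then $d=\delta\sqrt k$, $m=H/k$, and $\Delta=\delta\sqrt H$ for every $k$. Until they saturate, the worst-case losses of SVF and of convergent AVF are of order
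$$\frac{\delta H^{3/2}}k\qquad\text{and}\qquad\frac{\delta^2H^{3/2}\sqrt{\log(A/\varepsilon)}}{\sqrt k}.$$
Longer options give SVF fewer chances to pay for information that never arrives, and they make the states AVF explores less rare. Both losses are measured against the best use of the same options, which may itself worsen as $k$ grows.

At $\Delta=1$ all our lower bounds are constants, so further progress for easily identified tasks needs other assumptions. In particular, our theorems do not explain the Friction Mountain Car measurements, which involve such tasks as well as function approximation. We have not determined whether the extra factor $m$ in Theorem 2(b) is necessary, or whether Theorem 3 is tight.
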